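\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\setlist[itemize]{label=$\triangleright$,leftmargin=1.4em}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\tg}{\widetilde g}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Oracle Complexity of Convex $(L_0,L_1)$-Smooth Optimization\\ with Small Relative Errors in the Gradient}
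\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With exact gradients, minimizing a convex $(L_0,L_1)$-smooth function to accuracy $\varepsilon\le L_0R^2$ from initial distance $R$ takes $\Theta(\sqrt{L_0R^2/\varepsilon}+L_1R)$ oracle calls. The second term pays for leaving the region of large gradients. We show that this term is unstable under adversarial gradient errors of relative size $\alpha$. The dimension-free complexity is then governed by
\[
 Q=2+\sqrt{L_0R^2/\varepsilon}+L_1R+\alpha^{2/3}(L_1R)^{4/3}.
\]
For every $\alpha<1$ we prove a lower bound of order $Q/\log^2Q$, even for randomized methods with exact function values. For $\alpha$ below an absolute constant we give a deterministic method that uses only the inexact gradients. It makes $\widetilde O(Q)$ calls if $\alpha$ is polynomially small in $Q$, and $Q^{1+o(1)}$ calls as $\alpha\to0$ and $Q\to\infty$. Thus the exponent of $L_1R$ starts to grow at $\alpha=(L_1R)^{-1/2}$, and every fixed $\alpha>0$ raises it from $1$ to at least $4/3$. The lower bound uses a recursively doubled chain with one hidden direction per doubling. The upper bound nests accelerated proximal methods under an accuracy criterion that does not deteriorate with the depth of nesting.
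\end{abstract}

\section{Introduction}\label{sec:intro}

The problem studied in this paper is
\[
 f(x)\to\min_{x\in\R^d}
\]
for a convex $(L_0,L_1)$-smooth function $f$ with a minimizer $x^\ast$ and minimal value $f^\ast$. The method is given a point $x^0$ and a number $R\ge\norm{x^0-x^\ast}$. For $f\in C^2$, the smoothness condition, introduced by \citet{zhang}, means that
\[
 0\preceq\nabla^2f(x)\preceq\bigl(L_0+L_1\norm{\nabla f(x)}\bigr)I .
\]

The initial optimality gap of such a function can be exponential in $L_1R$. \citet{partI} showed that about $L_1R$ oracle calls are nevertheless enough to remove this exponential factor, and that they are necessary. Their analysis requires exact gradients, and they list the inexact case as open. Since gradient norms in this class range over many orders of magnitude, a natural model of inexactness is the relative one \citep{polyak}: the method receives a vector $\tg(x)$ with
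\begin{equation}\label{eq:oracle}
 \norm{\tg(x)-\nabla f(x)}\le\alpha\norm{\nabla f(x)} .
\end{equation}
How small must $\alpha$ be for the cost $L_1R$ to survive, and what is the cost otherwise? We show that the threshold is $(L_1R)^{-1/2}$, up to logarithmic factors, and that above it a new term $\alpha^{2/3}(L_1R)^{4/3}$ takes over.

\paragraph{Notation.} The goal is a point $\hat x$ with $f(\hat x)-f^\ast\le\varepsilon$. Norms are Euclidean, $B(x,r)$ is a closed ball, and $\log$ is the natural logarithm. The letter $C$ denotes positive absolute constants that may change between occurrences. Throughout,
\begin{equation}\label{eq:Q}
 Q=2+\sqrt{\frac{L_0R^2}\varepsilon}+L_1R+\alpha^{2/3}(L_1R)^{4/3}.
\end{equation}

\paragraph{Main result.} Let $\N_\alpha$ be the least number of calls to the oracle~\eqref{eq:oracle} that suffices for the whole class in every dimension. Theorems~\ref{thm:lower} and~\ref{thm:upper} state that
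\begin{align*}
 1+\N_\alpha&\ge\frac1C\Bigl[1+\sqrt{\frac{L_0R^2}\varepsilon}+L_1R+\frac{\alpha^{2/3}(L_1R)^{4/3}}{\log^2(2+L_1R)}\Bigr]
 &&\text{if }\alpha<1,\ \varepsilon\le L_0R^2,\\
 \N_\alpha&\le Q\,b^{\,C(1+(\log Q)/b)}
 &&\text{if }b\ge100\text{ is an integer},\ \alpha\le2^{-b}.
\end{align*}
The two bounds agree up to a power of $\log Q$ when $\alpha$ is polynomially small in $Q$. They agree up to a factor $Q^{o(1)}$ when $\alpha\to0$ and $Q\to\infty$ (Corollary~\ref{cor:main}). We have not optimized the constants, including the number $100$.

To isolate the region of large gradients, take $\varepsilon=L_0/L_1^2$. Table~\ref{tab:results} lists the resulting complexities.

\begin{table}[ht]
\centering\small
\caption{The complexity $\N_\alpha$ for $\varepsilon=L_0/L_1^2$ as $L_1R\to\infty$. In the second row $a$ is fixed, and the hidden power of the logarithm depends on $a$.}
\label{tab:results}
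\smallskip
\begin{tabular}{@{}ll@{}}
\toprule
Relative error & Complexity\\
\midrule
$\alpha\le(L_1R)^{-1/2}$ & $\widetilde\Theta(L_1R)$\\[2pt]
$\alpha=(L_1R)^{-a}$, $0<a<1/2$ & $\widetilde\Theta\bigl((L_1R)^{(4-2a)/3}\bigr)$\\[2pt]
$\alpha\to0$, $\alpha=(L_1R)^{-o(1)}$ & $(L_1R)^{4/3+o(1)}$\\[2pt]
fixed $\alpha\in(0,1)$ & $\widetilde\Omega_\alpha\bigl((L_1R)^{4/3}\bigr)$\\[2pt]
fixed $\alpha\in(0,2^{-100}]$ & $O_\alpha\bigl((L_1R)^{4/3+C\log\log(1/\alpha)/\log(1/\alpha)}\bigr)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Upper and lower bounds.} Call the logarithm of the optimality gap, measured in units of $L_0R^2$, the \emph{height} of a point. The initial height can be of order $L_1R$. An accelerated descent from height $D$ costs about $(L_1RD)^{2/3}$ calls. The exact complexity $L_1R$ rests on a shortcut: normalized gradient steps cheaply reduce the height to $\sqrt{L_1R}$ \citep{partIV}. Under~\eqref{eq:oracle} the same argument reaches only the height $\sqrt{L_1R}+\alpha L_1R$. This suggests~\eqref{eq:Q}, but two things remain to be proved.

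The first is that no method has a better shortcut. We join two copies of a hard function, one far above the other. The smoothness condition forces the minimizer to lie deep inside the sublevel sets of the upper copy. We supply this depth by one extra coordinate, whose share of the gradient is small enough for the oracle to hide it. Repeating the operation gives a function that is hard at all heights up to almost $\alpha L_1R$.

The second is that the accelerated descent itself tolerates the errors. We divide it into short runs of accelerated proximal methods, whose steps are computed by further short runs. Lemma~\ref{lem:average} gives an accuracy criterion that passes from the steps to the whole run with no loss in its constant. Relative errors therefore do not compound across levels.

\paragraph{Related work.} Accelerated methods for this class with exact gradients were given by \citet{gorbunov}, \citet{vankov} and \citet{tyurin}. The exponent $2/3$ appears in \citet{vankov} and, earlier, in acceleration with a ball oracle \citep{ball}. For strongly convex functions with Lipschitz gradient, acceleration under~\eqref{eq:oracle} was studied by \citet{vasin23}, \citet{kornilov} and \citet{vasin25}. These works retain the accelerated rate when $\alpha$ is polynomially small in the condition number.

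Our method builds on the inexact accelerated proximal point method \citep{guler,ms,catalyst}, on relative error criteria \citep{solodov}, and on the primal--dual view of acceleration \citep{lanzhou}. Nesting short accelerated iterations is familiar from multilevel preconditioning \citep{axelsson}. The lower bound uses robust chains and random rotations \citep{ny,woodworth,carmon,ball}. Smoothing a nonsmooth hard instance locally is an idea of \citet{guzman}, although we need a different smoothing operator.

\paragraph{Comparison with known results.} For $\alpha=0$ and $\varepsilon\le L_0R^2$, the complexity is known up to constants. The lower bound is in the revised version of \citet{partI}, and the upper bound is in \citet{partIV}. The latter paper also shows that unbiased sub-Gaussian noise leaves the term $L_1R$ unchanged. Relative errors behave differently, and we know of no earlier lower bound in which they interact with $L_1$.

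For functions with Lipschitz gradient, \citet{vasin26} prove a lower bound under~\eqref{eq:oracle} in which $L_0R^2/\varepsilon$ has the exponent $\pi/(2\pi-2\arcsin\alpha)$. Some loss in the exponent of $Q$ at fixed $\alpha$ is therefore to be expected. Their exponent tends to the exact value $1/2$ as $\alpha\to0$. By Table~\ref{tab:results}, the exponent of $L_1R$ tends to $4/3$ and not to its exact value $1$. Our contribution concerns this dependence on $L_1R$. The term with $L_0$ is carried along to make the upper bound complete.

\paragraph{Organization.} Section~\ref{sec:setting} fixes the model. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two bounds and can be read independently. Section~\ref{sec:conclusion} describes what remains open.

\section{Problem setting}\label{sec:setting}

Let $L_0,L_1,R,\varepsilon>0$ and $0\le\alpha<1$.

\begin{definition}[Function class]
The class $\F^d_{L_0,L_1}$ consists of the convex differentiable functions $f:\R^d\to\R$ satisfying
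\begin{equation}\label{eq:class}
 \norm{\nabla f(x)-\nabla f(y)}\le\Bigl(L_0+L_1\sup_{u\in[x,y]}\norm{\nabla f(u)}\Bigr)\norm{x-y}\qquad(x,y\in\R^d).
\end{equation}
\end{definition}

\begin{definition}[Oracle complexity]
An \emph{instance} is a function $f\in\F^d_{L_0,L_1}$ with a minimizer in $B(0,R)$, together with a map $\tg$ satisfying~\eqref{eq:oracle} everywhere. A query $x$ is answered by $(f(x),\tg(x))$. A method knows $L_0,L_1,R,\varepsilon,\alpha$. Its queries and its output are measurable functions of a random seed and of the earlier answers. We write $\N_\alpha$ for the least $N$ such that, in every dimension, some method with at most $N$ queries achieves $f(\hat x)-f^\ast\le\varepsilon$ with probability at least $1/2$ on every instance.
\end{definition}

We use three results from the revised version of \citet{partI}. By their Lemmas~A.1 and~3.2, every $f\in\F^d_{L_0,L_1}$ with a minimizer $x^\ast$ satisfies
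\begin{align}
 L_0+L_1\norm{\nabla f(y)}&\le\bigl(L_0+L_1\norm{\nabla f(x)}\bigr)e^{L_1\norm{y-x}},\label{eq:gronwall}\\
 \ip{\nabla f(x)}{x-x^\ast}&\ge\frac{\norm{\nabla f(x)}}{L_1}\Bigl[\log\Bigl(1+\frac{L_1\norm{\nabla f(x)}}{L_0}\Bigr)-1\Bigr].\label{eq:deep}
\end{align}
By their Theorem~4.10, for $\varepsilon\le L_0R^2$,
\begin{equation}\label{eq:exact-lower}
 1+\N_\alpha\ge1+\N_0\ge\frac1{75}\Bigl[1+\sqrt{\frac{L_0R^2}\varepsilon}+L_1R\Bigr].
\end{equation}

\section{Upper bound}\label{sec:upper}

The method has three stages.
\begin{itemize}
\item Normalized gradient steps reduce the height to $O(1+\sqrt{L_1R}+\alpha L_1R)$.
\item The method TRAVERSE reduces the optimality gap to $L_0R^2$. It solves a sequence of proximal problems by a recursive method, which we call BELAY.
\item One more run of BELAY reduces the gap to $\varepsilon$.
\end{itemize}
Fix an integer $b\ge100$ with $\alpha\le2^{-b}$, and set
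\[
 \kappa=2^{1-b},\qquad\theta=2^{1/b}.
\]
An integer $K$ is \emph{admissible} if $10b\le K\le2^{b/8}$. For such $K$ and $\tau=1-2^{-1/K}$,
\begin{equation}\label{eq:small}
 K\ge1000,\qquad\sqrt\kappa\le K^{-3},\qquad\frac1{2K}\le\tau\le\frac1K,\qquad1-\frac1\theta\ge\frac1{2b}\ge\frac5K .
\end{equation}
We use these inequalities freely to absorb lower-order terms.

\subsection{Proximal problems}

The \emph{proximal problem} $(c,\lambda)$, with $c\in\R^d$ and $\lambda>0$, is to minimize $2\lambda f(y)+\norm{y-c}^2$ over $y$. We denote its solution by $p$ and put
\[
 r=\norm{c-p},\qquad \G(y)=2\lambda\bigl(f(y)-f(p)\bigr)+\norm{y-c}^2-r^2 .
\]
Then $\lambda\nabla f(p)=c-p$, the function $\G$ is convex, and $\G(y)\ge\norm{y-p}^2$. Comparing $p$ with $x^\ast$ gives
\begin{equation}\label{eq:prox-basic}
\begin{gathered}
 r\le\norm{c-x^\ast},\qquad \G(c)\le2\lambda\bigl(f(c)-f^\ast\bigr),\\
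 2\lambda\bigl(f(y)-f^\ast\bigr)+\norm{y-c}^2\le\G(y)+\norm{c-x^\ast}^2 .
\end{gathered}
\end{equation}
For a second problem $(c',\lambda')$ we write $p',r',\G'$. The next lemma says that a proximal step for $\G$ is again a proximal problem for $f$.

\begin{lemma}[Nested proximal step]\label{lem:nested}
Let $z\in\R^d$, $0<\mu\le1$, $\Psi(y)=\mu\G(y)+\norm{y-z}^2$, and
\begin{equation}\label{eq:nested}
 c'=\frac{z+\mu c}{1+\mu},\qquad\lambda'=\frac{\mu\lambda}{1+\mu}.
\end{equation}
\begin{enumerate}
\item[(a)] The point $p'$ minimizes $\Psi$. Moreover, $\G'\le\Psi$ and $r'\le\norm{z-p'}+\sqrt{\mu\Psi(p')}+\mu r$.
\item[(b)] If $\G'(x')\le\xi^2$ with $\xi\ge0$, then $\Psi(x')+\norm{x'-y}^2\le\bigl(\sqrt{\Psi(y)}+2\xi\bigr)^2$ for all $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Completing the square gives $\Psi-\Psi(p')=(1+\mu)\G'$. Also $r'\le\norm{z-p'}+\mu\norm{p'-p}+\mu r$ and $\mu\norm{p'-p}^2\le\Psi(p')$. This proves~(a). For~(b), combine
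\[
 \Psi(x')\le\Psi(p')+2\xi^2,\qquad\norm{x'-y}\le\norm{p'-y}+\xi,\qquad\Psi(p')+\norm{p'-y}^2\le\Psi(y).\qedhere
\]
\end{proof}

\subsection{Accuracy criterion}

A \emph{triple} $(x,q,\ell)$ consists of a point $x$, a vector $q$ and an affine function $\ell\le f$. The method stores only $x$ and $q$, and $\ell$ is used in the analysis. With respect to a problem $(c,\lambda)$ define
\begin{gather*}
 \delta=f(x)-\ell(x),\qquad w=q+\frac{x-c}\lambda,\qquad e=q-\nabla\ell,\\
 E=\frac{2\delta}\lambda+\norm w^2+\norm e^2,\qquad U=E-\kappa\norm q^2 .
\end{gather*}
We measure accuracy by $U$. The subtracted term allows for the relative error of the oracle.

\begin{lemma}[Consequences of the criterion]\label{lem:criterion}
Every triple satisfies
\[
 \G(x)\le2\lambda^2E,\qquad\bigl|\lambda\norm q-r\bigr|\le\tfrac52\lambda\sqrt E,\qquad0\le\lambda^2E\le2\lambda^2U+4\kappa r^2 .
\]
If $q=(c-x)/\lambda$ and $\ell$ is the tangent of $f$ at $p$, then $\lambda^2E=\G(x)$.
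\end{lemma}

\begin{proof}
Since $f(p)\ge\ell(p)$,
\[
 \G(x)\le2\lambda\delta+2\lambda\ip{w-e}{x-p}-\norm{x-p}^2\le2\lambda\delta+\lambda^2\norm{w-e}^2\le2\lambda^2E .
\]
The second claim follows from $\lambda q-(c-p)=\lambda w+p-x$ and $\norm{x-p}^2\le\G(x)$. It implies $\lambda^2\norm q^2\le2r^2+13\lambda^2E$, and the third claim follows because $13\kappa\le1/2$. For the special triple we have $w=0$ and $\lambda e=p-x$, and the first inequality in the display is an equality.
\end{proof}

The next lemma is what makes deep recursion possible. The same functional $U$, with the same $\kappa$, measures the accuracy of a step and of the whole run, and the two weights add up to one.

\begin{lemma}[Averaging without loss]\label{lem:average}
Let $K$ be admissible, let $(x,q,\ell)$ be a triple for $(c,\lambda)$, and set
\begin{equation}\label{eq:child}
 \lambda'=\tau^2\lambda,\qquad c'=x-\tau(x-c+\lambda q)+\lambda'q .
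\end{equation}
Let $(x',q',\ell')$ be any triple, with value $U'$ for $(c',\lambda')$. Then the value $U^+$ of the triple $\bigl(x',\,(1-\tau)q+\tau q',\,(1-\tau)\ell+\tau\ell'\bigr)$ for $(c,\lambda)$ satisfies
\[
 U^+\le(1-\tau)U+\tau U'-\frac{\tau^2}4\norm{q'-q}^2 .
\]
\end{lemma}

\begin{proof}
Put $a=q'-q$, $\nu=e'-e$, $u=(x'-x)/(\tau\lambda)$ and $\Gamma=2\delta/\lambda+\norm w^2$. Define $\Gamma'$ and $\Gamma^+$ likewise, each for its own problem.
\begin{itemize}
\item \emph{Residuals.} By~\eqref{eq:child},
\[
 w=-u-\tau(a-w'),\qquad w^+=w+\tau a+\tau u=\tau w'-(1-\tau)u .
\]
\item \emph{Linearization gap.} Since $\ell'(x)\le f(x)$,
\[
 \delta^+=\delta'+(1-\tau)\bigl(\ell'(x')-\ell(x')\bigr)\le\delta'+(1-\tau)\bigl(\delta+\tau\lambda\ip{a-\nu}u\bigr).
\]
Multiply by $2/\lambda$ and add $\norm{w^+}^2$. Then use the formula for $w$:
\begin{align*}
 \Gamma^+&\le\tau^2\Gamma'+(1-\tau)\Bigl[\frac{2\delta}\lambda+\norm u^2+2\tau\ip{a-w'}u-\tau\norm u^2-2\tau\ip\nu u\Bigr]\\
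 &\le\tau^2\Gamma'+(1-\tau)\bigl[\Gamma-\tau^2\norm{a-w'}^2+\tau\norm\nu^2\bigr].
\end{align*}
\item \emph{Cancellation of the error.} We have $\norm{e^+}^2=(1-\tau)\norm e^2+\tau\norm{e'}^2-\tau(1-\tau)\norm\nu^2$. When this is added, the terms with $\nu$ cancel. Since $\norm{a-w'}^2\ge\norm a^2/2-\Gamma'$ and $2\tau^2\le\tau$, we obtain
\[
 E^+\le(1-\tau)E+\tau E'-\tfrac12(1-\tau)\tau^2\norm a^2 .
\]
\item \emph{Conclusion.} Subtract $\kappa$ times the identity $\norm{q^+}^2=(1-\tau)\norm q^2+\tau\norm{q'}^2-\tau(1-\tau)\norm a^2$, and use $(1-\tau)(\tau/2-\kappa)\ge\tau/4$.\qedhere
\end{itemize}
\end{proof}

\subsection{Recursive proximal method}

BELAY (Algorithm~\ref{alg:belay}) receives a problem $(c,\lambda)$, a warm start $x$ and integers $k,m\ge0$. A larger $k$ allows a worse warm start, and a larger $m$ asks for higher accuracy. For the analysis we define
\[
 \sigma^2=r^2+2^{-k}\G(x),\qquad s^2=\theta^k\sigma^2,
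\]
and call $s$ the \emph{size} of the run. The recursive runs that it starts directly are its \emph{children}. We group them into \emph{epochs} of $K$ consecutive children. The admissible number $K$ may depend on the depth of the recursion.

\begin{algorithm}[ht]
\caption{BELAY$(c,\lambda,x,k,m)$}\label{alg:belay}
\begin{algorithmic}[1]
\State $q\gets\tg(c)$
\If{$\lambda(L_0+L_1\norm q)\le1/16$}\Comment{leaf}
 \State repeat $b$ times: $q\gets\tg(c-\lambda q)$
 \State \Return $(c-\lambda q,\,q)$
\EndIf
\State $v\gets c$, $\omega\gets2^{-k}$
\For{$j=0,\dots,k-1$, and $K$ times for each $j$}\Comment{approach}
 \State $\omega\gets\omega/(1-\tau)$, $z\gets(1-\tau)x+\tau v$
 \State define $(c',\lambda')$ by~\eqref{eq:nested} with $\mu=\tau^2\omega$
 \State $(x,q')\gets\mathrm{BELAY}(c',\lambda',x,k-j+b,k-j+b)$
 \State $v\gets v+(x-z)/\tau$
\EndFor
\State $q\gets(c-x)/\lambda$
\For{$j=0,\dots,m-1$, and $2K$ times for each $j$}\Comment{refinement}
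 \State define $(c',\lambda')$ by~\eqref{eq:child}
 \State $(x,q')\gets\mathrm{BELAY}(c',\lambda',x,b,j+b)$
 \State $q\gets(1-\tau)q+\tau q'$
\EndFor
\State \Return $(x,q)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[One level of BELAY]\label{lem:belay}
Every run terminates and has the following properties.
\begin{enumerate}
\item[(a)] If $L_0\lambda+L_1s\le1/20$, the run is a leaf.
\item[(b)] Its output $(x_{\rm out},q_{\rm out})$ extends to a triple with $\lambda^2U\le2^{-m}s^2$. If $m\ge\max\{k,b\}$, then $\G(x_{\rm out})\le12\kappa\sigma^2$.
\item[(c)] Its children have $\lambda'\le\lambda/K^2$. In each epoch their sizes satisfy $\sum s'^2\le33s^2/K^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:gronwall} with base point $p$,
\[
 \lambda\bigl(L_0+L_1\norm{\tg(c)}\bigr)\le(1+\alpha)(L_0\lambda+L_1r)e^{L_1r}.
\]
This proves~(a), since $r\le s$. The second claim of~(b) follows from the first and Lemma~\ref{lem:criterion}, because $2^{-m}\theta^k\le(\theta/2)^b=\kappa$. The bound on $\lambda'$ is immediate, since $\omega\le1$ throughout.

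For the rest we use induction on the least integer $i\ge0$ with $L_0\lambda+L_1s\le2^i/20$. For each child we verify $s'\le s/2$ before applying the induction hypothesis to it.
\begin{itemize}
\item \emph{Leaf.} Let $G=\norm{\nabla f(c)}$, so that $\lambda(L_0+L_1G)\le1/15$. By~\eqref{eq:class} and~\eqref{eq:gronwall}, the gradient is $1/(8\lambda)$-Lipschitz on $B(c,2\lambda G)$. Its norm there lies between $3G/4$ and $5G/4$. Hence the points $y_0=c$ and $y_{i+1}=c-\lambda\tg(y_i)$ stay in this ball, the oracle errors are at most $2\alpha G\le\kappa G$, and
\[
 \norm{y_{i+1}-y_i}\le\tfrac18\norm{y_i-y_{i-1}}+2\kappa\lambda G .
\]
Thus $\norm{y_{b+1}-y_b}\le3\kappa\lambda G$. The output is $(y_{b+1},\tg(y_b))$. With $\ell$ the tangent at $y_b$, we get $w=0$ and $E\le3\kappa^2G^2\le\kappa\norm q^2$. So $U\le0$.

\item \emph{Approach: the size of a child.} Consider the potential $S^2=\omega\G(x)+\norm{v-p}^2$, which initially equals $\sigma^2$. In epoch $j$ put $M^2=\theta^{j+1}\sigma^2$. We show inductively that $S^2\le M^2/\theta$ at the start of the epoch and $S\le M$ throughout it.

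Let $x,v,\omega$ be the values before a step, so that $\mu=\tau^2\omega/(1-\tau)\le\tau^2$. For $y=(1-\tau)x+\tau p$, convexity of $\G$ gives $\Psi(p')\le\Psi(y)\le\tau^2S^2$. By Lemma~\ref{lem:nested}(a),
\[
 r'\le\norm{z-p'}+2\tau^2M,\qquad
 \G'(x)\le\tau^2\bigl(\G(x)+\norm{x-v}^2\bigr)\le\frac{3\tau^2S^2}\omega .
\]
The child has $2^{-k'}=2^{j-k-b}\le2^{-b}\omega$. Therefore
\begin{equation}\label{eq:approach-size}
 \sigma'\le\norm{z-p'}+3\tau^2M\le2\tau M .
\end{equation}
Since $\theta^{k'}M^2=2\theta s^2$, this gives $s'\le s/2$.

\item \emph{Approach: the potential.} By~(b) for the child, its output satisfies $\G'(x')\le\xi^2$ with $\xi=7\sqrt\kappa\,\tau M$. The new point $v^+$ satisfies $\tau(v^+-p)=x'-y$. So Lemma~\ref{lem:nested}(b), divided by $\tau^2$, yields
\[
 (S^+)^2+\frac{\norm{x'-z}^2}{\tau^2}\le\bigl(S+14\sqrt\kappa\,M\bigr)^2\le S^2+29\sqrt\kappa\,M^2 .
\]
We have $29K\sqrt\kappa\le1-1/\theta$. Summing over the epoch proves the claim about $S$, and also gives $\sum\norm{x'-z}^2\le\tau^2M^2$.

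By~\eqref{eq:approach-size}, $\sigma'\le\norm{x'-z}+4\tau^2M$. Hence $\sum\sigma'^2\le3\tau^2M^2$ and $\sum s'^2\le7\tau^2s^2$, as required in~(c). At the end of the approach $\omega=1$, so $\G(x)\le s^2$.

\item \emph{Refinement: accuracy.} Start from the special triple of Lemma~\ref{lem:criterion}, for which $\lambda^2U\le s^2$, and update it as in Lemma~\ref{lem:average}. We show that $\lambda^2U\le2^{-j}s^2$ during the steps with index $j$. Under this hypothesis, Lemma~\ref{lem:criterion} gives
\[
 \lambda^2E\le3s^2,\qquad\lambda\norm q\le6s,\qquad\lambda^2U\ge-2\kappa s^2 .
\]
Evaluated for the child problem~\eqref{eq:child}, the current triple has residual $w/\tau$, and its value of $E$ is multiplied by at most $\tau^{-2}$. Lemma~\ref{lem:criterion} for that problem gives $\G'(x)\le6\tau^2s^2$ and $r'\le5\tau s$. Thus
\begin{equation}\label{eq:refine-size}
 s'^2=2r'^2+\kappa\G'(x)\le2r'^2+6\kappa\tau^2s^2\le51\tau^2s^2 .
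\end{equation}
In particular $s'\le s/2$, and the child returns a triple with
\[
 \lambda^2U'\le\tau^{-4}2^{-j-b}s'^2\le2^{-j-2}s^2 .
\]
By Lemma~\ref{lem:average} the hypothesis is preserved. Since $(1-\tau)^{2K}=1/4$, after $2K$ steps we have $\lambda^2U\le2^{-j-1}s^2$. This proves~(b).

\item \emph{Refinement: sizes.} Sum the inequality of Lemma~\ref{lem:average} over an epoch. As $K\tau\le1$,
\[
 \frac{\tau^2\lambda^2}4\sum\norm{q'-q}^2\le\lambda^2(U_{\rm start}-U_{\rm end})+\tau\lambda^2\sum(U'-U)\le2s^2 .
\]
Equivalently, $\sum\lambda'^2\norm{q'-q}^2\le8\tau^2s^2$. For the output of a child, Lemma~\ref{lem:criterion} gives $\lambda'^2E'\le3\kappa s'^2$ and then
\[
 r'\le\lambda'\norm{q'}+\tfrac52\sqrt{3\kappa}\,s'\le\lambda'\norm{q'-q}+7\tau^2s .
\]
By~\eqref{eq:refine-size}, $\sum s'^2\le32\tau^2s^2+200K\tau^4s^2\le33\tau^2s^2$.\qedhere
\end{itemize}
\end{proof}

\subsection{Number of oracle calls}

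For $t\ge1$ set
\[
 h(t)=1+\Bigl\lfloor\frac{16\log_2t}b\Bigr\rfloor,\qquad K(t)=\max\bigl\{10b,\lceil t^{1/h(t)}\rceil\bigr\}.
\]
The number $K(t)$ is admissible, and
\begin{equation}\label{eq:branching}
 t\le K(t)^{h(t)}\le(10b)^{h(t)}\,t .
\end{equation}
We say that BELAY is run with \emph{budget} $t$ if it uses $K=K(t)$ at depths $0,\dots,h(t)-1$ and $K=10b$ at all greater depths. The budget affects only the cost, since Lemma~\ref{lem:belay} holds for every choice.

\begin{lemma}[Cost of BELAY]\label{lem:cost}
If $L_0\lambda\le t^2$, a run of size $s$ with budget $t$ makes, including all recursive runs, at most
\[
 b^{\,Ch(t)}\,\theta^{\max\{k,m\}}\Bigl(t+\frac{L_1^2s^2}{t^2}\Bigr)
\]
oracle calls.
\end{lemma}

\begin{proof}
Give each run the weight $\pi=\theta^{\max\{k,m\}}\ge1$, computed from its own arguments.
\begin{itemize}
\item \emph{One level.} The children in one epoch share a weight $2\theta^i$ with $0\le i\le\max\{k,m\}$. Each $i$ occurs in at most three epochs. The sum of these weights over the epochs is therefore at most $6\pi/(1-1/\theta)\le12b\pi$. By Lemma~\ref{lem:belay}(c), the children of a run satisfy
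\begin{equation}\label{eq:one-level}
 \sum\pi'\le12bK\pi,\qquad\sum\pi's'^2\le\frac{400b}{K^2}\,\pi s^2 .
\end{equation}
\item \emph{The first $h$ levels.} Let $h=h(t)$. Let $W_i$ be the total weight of the runs at depth $i$, and let $\Sigma_i$ be the weighted sum of their squared sizes. By~\eqref{eq:branching} and~\eqref{eq:one-level},
\[
 \sum_{i\le h+1}W_i\le2(120b^2)^{h+1}\,t\,W_0,\qquad\Sigma_h\le(400b)^h\,\frac{\Sigma_0}{t^2}.
\]
\item \emph{Deeper levels.} For $i\ge h$ we have $\Sigma_{i+1}\le\Sigma_i/2$. At depth $i\ge h+1$, the product of $L_0$ and the proximal parameter is at most $1/40$. By Lemma~\ref{lem:belay}(a), a run at this depth has children only if its size exceeds $1/(40L_1)$. Hence $W_{i+1}\le120b^2\cdot1600L_1^2\Sigma_i$.
\end{itemize}
Each run itself calls the oracle at most $b+1$ times. Summing over the levels proves the lemma.
\end{proof}

\subsection{Descent from a large height}

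With $t=(L_1s)^{2/3}$, Lemma~\ref{lem:cost} gives the exponent $2/3$ for one proximal problem with a good warm start. A descent from height $D$ needs about $D$ such problems. To obtain the cost $(L_1RD)^{2/3}$, their squared sizes must add up to about $R^2$. TRAVERSE (Algorithm~\ref{alg:traverse}) arranges this by moving the proximal center. After every $K$ moves it solves the enclosing problem again, which removes the accumulated error. It uses one admissible $K$ at all depths, chosen independently of the numbers used inside BELAY.

\begin{algorithm}[ht]
\caption{TRAVERSE$(c,\lambda,x,j)$}\label{alg:traverse}
\begin{algorithmic}[1]
\If{$j\ge1$}
 \For{$i=1,\dots,K$}
  \State define $(c',\lambda')$ by~\eqref{eq:nested} with $z=x$ and $\mu=\mu_i:=2^{-(K-i)K^{j-1}}$
  \State $x\gets\mathrm{TRAVERSE}(c',\lambda',x,j-1)$
 \EndFor
\EndIf
\State \Return the point computed by $\mathrm{BELAY}(c,\lambda,x,0,b)$
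\end{algorithmic}
\end{algorithm}

The size $Z$ of a run of TRAVERSE is defined from its input by
\[
 Z^2=r^2+\norm{x-p}^2+2^{-K^j}\G(x).
\]

\begin{lemma}[Descent]\label{lem:traverse}
The output of TRAVERSE satisfies $\G(x_{\rm out})\le36\kappa Z^2$. Over the whole recursion, its last line is executed at most $2K^j$ times. The runs of BELAY started there have proximal parameters at most $\lambda$, and their squared sizes sum to at most $4\cdot24^jZ^2$.
\end{lemma}

\begin{proof}
We prove by induction on $j$ that the final run of BELAY has $s^2\le3Z^2$, and that the sizes of the $K$ recursive runs of TRAVERSE satisfy $\sum Z_i^2\le24Z^2$. The lemma follows from these claims and Lemma~\ref{lem:belay}(b). For $j=0$ we have $s^2=r^2+\G(x)\le2Z^2$. Let $j\ge1$.
\begin{itemize}
\item \emph{One step.} Let $x_0=x,x_1,\dots,x_K$ be the successive points, and let $\Psi_i(y)=\mu_i\G(y)+\norm{y-x_{i-1}}^2$. Put $\mu_0=2^{-K^j}$ and
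\[
 a_i=\norm{x_i-p},\qquad P_0=\mu_0\G(x_0),\qquad P_i=\Psi_i(x_i)\quad(i\ge1).
\]
Then $\min\Psi_i\le\min\{P_i,a_{i-1}^2\}$ and $2^{-K^{j-1}}\Psi_i(x_{i-1})=\mu_{i-1}\G(x_{i-1})\le P_{i-1}$. By Lemma~\ref{lem:nested}(a),
\begin{equation}\label{eq:Zi}
 Z_i^2\le9\min\{P_i,a_{i-1}^2\}+2\mu_i^2r^2+P_{i-1}.
\end{equation}
\item \emph{Potential.} We claim that $P_0+\dots+P_i+a_i^2\le(1+i/K)Z^2$. This holds for $i=0$. If it holds for $i-1$, then $Z_i^2\le20Z^2$ by~\eqref{eq:Zi}. By the induction hypothesis on $j$, Lemma~\ref{lem:nested}(b) applies with $\xi=27\sqrt\kappa\,Z$. For $y=p$ it gives
\[
 P_i+a_i^2\le\bigl(a_{i-1}+54\sqrt\kappa\,Z\bigr)^2\le a_{i-1}^2+\frac{Z^2}K ,
\]
which proves the claim for $i$.
\item \emph{Conclusion.} Since $\mu_K=1$, we have $\G(x_K)\le P_K\le2Z^2$, so $s^2\le3Z^2$. Since $\sum\mu_i^2\le4/3$, summing~\eqref{eq:Zi} gives $\sum Z_i^2\le20Z^2+\frac83r^2\le24Z^2$.\qedhere
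\end{itemize}
\end{proof}

\subsection{Final bound}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $L_0,L_1,R,\varepsilon>0$, and let $b\ge100$ be an integer with $\alpha\le2^{-b}$. Then
\[
 \N_\alpha\le Q\,b^{\,C(1+(\log Q)/b)} .
\]
The method is deterministic and uses no function values. The guarantee holds even if the errors in~\eqref{eq:oracle} are chosen adaptively.
\end{theorem}

\begin{proof}
We may assume $L_1R\ge1$, since increasing $L_1$ to $1/R$ changes $Q$ by at most a constant factor. Write $H=b^{1+(\log Q)/b}$. Then $b^{h(t)}\le H^C$ whenever $t=O(Q)$.
\begin{itemize}
\item \emph{First stage.} This is the method RAPPEL of \citet{partIV} with a higher threshold. Put $D_0=1+\sqrt{L_1R}+2\alpha L_1R$. Starting from $x^0=0$, repeat
\[
 x\gets x-\sqrt{\frac R{L_1}}\,\frac{\tg(x)}{\norm{\tg(x)}}\qquad\text{while}\qquad\norm{\tg(x)}>\frac{2L_0}{L_1}e^{D_0}.
\]
Suppose that a step is made from $x\in B(x^\ast,R)$. The unit vectors along $\tg(x)$ and $\nabla f(x)$ differ by at most $2\alpha$, so~\eqref{eq:deep} gives
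\[
 \Bigl\langle\frac{\tg(x)}{\norm{\tg(x)}},x-x^\ast\Bigr\rangle\ge\frac{D_0-1}{L_1}-2\alpha R=\sqrt{\frac R{L_1}} .
\]
Thus $\norm{x-x^\ast}^2$ decreases by at least $R/L_1$. After at most $L_1R$ steps we stop at a point $x^1\in B(x^\ast,R)$ with
\[
 f(x^1)-f^\ast\le R\norm{\nabla f(x^1)}\le4L_0R^2e^{D_0}.
\]

\item \emph{Second stage.} Let $D=3+2D_0$, $j=h(D)$ and $K=K(D)$. Compute
\[
 x^2=\mathrm{TRAVERSE}(x^1,1/L_0,x^1,j).
\]
Since $K^j\ge D$, inequalities~\eqref{eq:prox-basic} give $Z^2\le3R^2$. Lemma~\ref{lem:traverse} gives $\G(x^2)\le R^2$. By~\eqref{eq:prox-basic} again, $f(x^2)-f^\ast\le L_0R^2$ and $\norm{x^2-x^\ast}\le3R$.

Give every run of BELAY started by TRAVERSE the budget $t=\max\{1,(L_1^2R^2/D)^{1/3}\}$. By Lemmas~\ref{lem:cost} and~\ref{lem:traverse} and by~\eqref{eq:branching}, the stage costs at most
\[
 H^C\Bigl(Dt+\frac{L_1^2R^2}{t^2}\Bigr)\le H^C\bigl(D+(L_1RD)^{2/3}\bigr)\le H^CQ .
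\]
The last inequality uses $D=O(\sqrt{L_1R}+\alpha L_1R)$.

\item \emph{Third stage.} If $\varepsilon\ge L_0R^2$, return $x^2$. Otherwise return the point $\hat x$ computed by $\mathrm{BELAY}(x^2,\lambda,x^2,k,k)$ with budget $t$, where
\[
 \lambda=\frac{5R^2}\varepsilon,\qquad k=b+\Bigl\lceil\log_2\frac{L_0R^2}\varepsilon\Bigr\rceil,\qquad t=\sqrt{L_0\lambda}+(L_1R)^{2/3}.
\]
By~\eqref{eq:prox-basic}, $\sigma^2\le10R^2$. Lemma~\ref{lem:belay}(b) gives $\G(\hat x)\le R^2$, and so $f(\hat x)-f^\ast\le10R^2/(2\lambda)=\varepsilon$. Since $\theta^k\le H^C$, Lemma~\ref{lem:cost} bounds the cost by $H^Ct\le H^CQ$.\qedhere
\end{itemize}
\end{proof}

\section{Lower bound}\label{sec:lower}

The construction has three steps.
\begin{itemize}
\item \emph{Smoothing.} A convex function with Lipschitz logarithm and sufficient growth can be turned into a generalized smooth function by a local operation. This lets us work with nonsmooth functions.
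\item \emph{Chain.} We build such a function whose subgradients reveal one new subspace per query, apart from a small relative error.
\item \emph{Random embedding.} A random rotation hides the remaining subspaces from an arbitrary method.
\end{itemize}
The auxiliary notation of Section~\ref{sec:upper} is not used here.

\subsection{Smoothing}

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $M\ge676$, and let $F:\R^d\to[1,\infty)$ be convex with $F(x^\ast)=1$. Suppose that
\[
 \norm g\le6F(u),\qquad F(u)\le1+M\norm g\qquad\text{for all $u$ and all }g\in\partial F(u).
\]
Define
\[
 w(y)=1-\frac{\cosh\norm y-1}M,\qquad f(x)=\min_{y:\,w(y)>0}\frac{F(x-y)^2}{w(y)} .
\]
Then $f\in\F^d_{1,38}$ and $\min f=f(x^\ast)=1$. For each $x$ there are $u\in B(x,\log(2M+2))$ and $g\in\partial F(u)$ such that $f(x)\ge F(u)^2$, the gradient $\nabla f(x)$ is a positive multiple of $g$, and $x-u$ is a nonnegative multiple of $g$.
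\end{lemma}

\begin{proof}
\leavevmode
\begin{itemize}
\item \emph{Convexity.} The function $w$ is smooth, concave and at most $1$. It is positive exactly on an open ball of radius less than $\log(2M+2)$. The minimum is attained because $F\ge1$. For $a,c>0$, the function $a^2/c$ is jointly convex, increasing in $a$ and decreasing in $c$. Hence $F(x-y)^2/w(y)$ is jointly convex, and $f$ is convex. Clearly $f\ge1=f(x^\ast)$.

\item \emph{Gradient.} Let $y$ attain the minimum and put $u=x-y$. For every $h$,
\[
 f(x+h)\le\frac{F(u)^2}{w(y+h)},\qquad f(x+h)\le\frac{F(u+h)^2}{w(y)},
\]
with equality at $h=0$. The first majorant is smooth, so the convex function $f$ is differentiable at $x$. Its gradient is also a subgradient of the second majorant. Thus, for some $g\in\partial F(u)$,
\[
 \nabla f(x)=-f(x)\frac{\nabla w(y)}{w(y)}=2f(x)\frac g{F(u)} .
\]
This proves the last sentence of the lemma. It also gives $\norm{\nabla w(y)}\le12w(y)$. Since $\norm{\nabla w(y)}=\sinh\norm y/M\ge1-w(y)$, we obtain $w(y)\ge1/13$.

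\item \emph{Curvature.} We have $\norm{\nabla^2w(y)}=\cosh\norm y/M\le\norm{\nabla w(y)}+1/M$. The Hessian of the first majorant at $h=0$ therefore has norm at most
\[
 f(x)\Bigl[\frac{\norm{\nabla^2w(y)}}{w(y)}+\frac{2\norm{\nabla w(y)}^2}{w(y)^2}\Bigr]\le25\norm{\nabla f(x)}+\frac{13f(x)}M .
\]
If $F(u)\ge2$, then $F(u)\le2M\norm g$, so $f(x)\le M\norm{\nabla f(x)}$. Otherwise $f(x)\le52$. In both cases the right-hand side is at most $1+38\norm{\nabla f(x)}$.

\item \emph{Membership in the class.} Consider a ball on which $1+38\norm{\nabla f}\le L$. There, $L\norm\cdot^2/2-f$ has nonnegative lower second symmetric derivative along every line, so it is convex. Mollifications of $f$ then have Hessians between $0$ and $LI$, so $\nabla f$ is $L$-Lipschitz on the ball. The gradient of a differentiable convex function is continuous. Covering a segment by small balls therefore proves~\eqref{eq:class}.\qedhere
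\end{itemize}
\end{proof}

\subsection{Chain with hidden directions}

The following operation adds a variable whose partial derivative is controlled by the norm of the original subgradient. This is the type of bound that a relative error can hide. For a convex $F:\R^m\to[1,\infty)$ define
\[
 \widehat F(x,a)=\begin{cases}\min_{z\in B(x,a)}F(z),&a\ge0,\\[2pt]\max_{z\in B(x,-a)}F(z),&a<0.\end{cases}
\]

\begin{lemma}[Adding a direction]\label{lem:cone}
\leavevmode
\begin{enumerate}
\item[(a)] The function $\widehat F$ is jointly convex, and it is nonincreasing in $a$. If $F$ or $\log F$ is Lipschitz, then $\widehat F$ or $\log\widehat F$, respectively, is Lipschitz with the same constant in the norm $\norm x+|a|$.
\item[(b)] Let $a>0$, let $z$ minimize $F$ on $B(x,a)$, and let $(g,-\mu)\in\partial\widehat F(x,a)$. Then $g\in\partial F(z)$ and $0\le\mu\le\norm g$.
\end{enumerate}
\end{lemma}

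\begin{proof}
Convexity follows from the formula
\[
 \widehat F(x,a)=\sup_{z,\ g\in\partial F(z)}\bigl\{F(z)+\ip g{x-z}-a\norm g\bigr\}.
\]
For $a\le0$ it is obtained by exchanging two suprema. For $a>0$, each term is the minimum over $B(x,a)$ of a minorant of $F$, and the optimality condition for the minimum of $F$ supplies a term with equality. Monotonicity is also visible from this formula. The Lipschitz bounds follow by translating and rescaling the ball.

For~(b), every $h$ satisfies $F(z+h)\ge\widehat F(x+h,a)\ge F(z)+\ip gh$, so $g\in\partial F(z)$. Monotonicity gives $\mu\ge0$. Finally, $F(z)=\widehat F(z,0)\ge F(z)+\ip g{z-x}+\mu a$, so $\mu\le\norm g$.
\end{proof}

\paragraph{Parameters.} Let $\rho$ satisfy
\begin{equation}\label{eq:rho}
 \rho\ge100,\qquad\alpha\rho\ge80\log^2\rho .
\end{equation}
Let $J\ge0$ be the largest integer with $2^J\le\alpha\rho/(80\log^2\rho)$, and set
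\[
 \beta=\frac\alpha{10\log\rho},\qquad r=6\log\rho,\qquad n=\Bigl\lfloor\Bigl(\frac{\rho^2}{1000\cdot2^J\log^2\rho}\Bigr)^{1/3}\Bigr\rfloor,\qquad G_j=\rho^{4(2^{j+1}-1)} .
\]
Then $1\le n\le\rho$, $2^J\le\rho$, $r\le\rho$, $\beta\ge1/\rho$, $3J\beta\le\alpha/2$ and $G_{j+1}=\rho^4G_j^2$. The length of the final chain will be
\begin{equation}\label{eq:length}
 T=2^Jn\ge\frac1{20}\Bigl(\frac{2^J\rho}{\log\rho}\Bigr)^{2/3}\ge\frac{\alpha^{2/3}\rho^{4/3}}{600\log^2\rho}.
\end{equation}
Let $\chi(t)=e^t$ for $t\le0$ and $\chi(t)=1+t$ for $t\ge0$. This function is convex and increasing, and $\chi'=\min\{\chi,1\}$.

\begin{lemma}[Chain]\label{lem:chain}
For each $j=0,\dots,J$ there are a convex function $F_j:\R^{m_j}\to[1,\infty)$, a point $x_j^\ast$ with $F_j(x^\ast_j)=1$, and subspaces $\{0\}=\K_0\subset\K_1\subset\dots\subset\K_{2^jn}$ of $\R^{m_j}$ with the following properties.
\begin{enumerate}
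\item[(a)] $\norm{x_j^\ast}^2\le\bigl(484\cdot2^jn^3+32\cdot4^j\beta^{-2}\bigr)\log^2\rho\le\rho^2$.
\item[(b)] For every $x$ and $g\in\partial F_j(x)$, we have $\norm g\le G_j$ and $\norm g\le2(1+\beta)^jF_j(x)$.
\item[(c)] If $1\le k\le2^jn$, $\dist(x,\K_{k-1})\le(1-3j\beta)r$ and $g\in\partial F_j(x)$, then
\[
 F_j(x)\ge\rho^4,\qquad\norm g\ge2^{-j}\rho^3,\qquad\dist(g,\K_k)\le3j\beta\norm g .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The second inequality in~(a) follows from the choice of $n$ and $J$: each of the two terms is at most $\rho^2/2$.
\begin{itemize}
\item \emph{The initial chain.} On $\R^n$ take $\K_k=\spn\{e_1,\dots,e_k\}$, $\sigma_i=3r(n+1-i)$ and
\[
 F_0(x)=\max\Bigl\{1,\ \rho^4\chi\bigl(\max_i(x_i+\sigma_i)\bigr)\Bigr\}.
\]
The point with coordinates $-\sigma_i-4\log\rho$ has value $1$ and satisfies~(a). Property~(b) follows from $\chi'=\min\{\chi,1\}$.

In~(c) we have $|x_i|\le r$ for $i\ge k$. So $x_k+\sigma_k$ is positive and exceeds $x_i+\sigma_i$ for every $i>k$. Hence $F_0(x)\ge\rho^4$, and $g$ is $\rho^4$ times a convex combination of $e_1,\dots,e_k$. Its norm is at least $\rho^4/\sqrt n\ge\rho^3$.

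\item \emph{Doubling.} Write $F=F_j$, $x^\ast=x^\ast_j$, $m=m_j$, $A=\rho^4G_j/4$ and $a(t)=\beta(2r+t)$. On $\R^m\times\R\times\R^m$ define
\begin{align*}
 P(x,t)&=A\Bigl[\widehat F\bigl(x,a(t)\bigr)-1+2\chi\bigl(\norm{x-x^\ast}-a(t)\bigr)\Bigr],\\
 F_{j+1}(x,t,x')&=\max\bigl\{P(x,t),F(x')\bigr\}.
\end{align*}
Here $P$ is the upper copy of the chain, $F(x')$ is the lower copy, and $t$ is the hidden coordinate. Both functions are convex. The new subspaces are $\K_k\times\{0\}\times\{0\}$ for $0\le k\le2^jn$, followed by $\R^m\times\R\times\K_k$ for $1\le k\le2^jn$.

\item \emph{Property (a).} Let $t^\ast=2^{j+3}\beta^{-1}\log\rho$. Then $P(x^\ast,t^\ast)=2Ae^{-a(t^\ast)}\le1$. So we can take $x^\ast_{j+1}=(x^\ast,t^\ast,x^\ast)$. Its squared norm is $2\norm{x^\ast}^2+64\cdot4^j\beta^{-2}\log^2\rho$, which gives~(a).

\item \emph{Property (b).} It suffices to consider a subgradient $g_P$ of $P$. By Lemma~\ref{lem:cone}(a),
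\[
 \norm{g_P}\le(1+\beta)A(G_j+2)\le G_{j+1}.
\]
Put $\gamma=2(1+\beta)^j\ge2$. If $\norm{x-x^\ast}<a(t)$, then $\widehat F=1$ in a neighborhood, and $\norm{g_P}\le(1+\beta)P$. Otherwise $P\ge A(\widehat F+1)$, and
\[
 \norm{g_P}\le(1+\beta)A(\gamma\widehat F+2)\le(1+\beta)\gamma P .
\]

\item \emph{Property (c), upper copy.} Suppose that $(x,t,x')$ is within $(1-3(j+1)\beta)r$ of $\K_{k-1}\times\{0\}\times\{0\}$, where $k\le2^jn$. Then $|t|\le r$ and $\norm{x'}\le r$, so $0<a(t)\le3\beta r$. A minimizer $z$ of $F$ on $B(x,a(t))$ therefore satisfies the hypothesis of~(c) for $F$. In particular $F(z)\ge2$, and
\[
 P(x,t)\ge A>1+G_j(\rho+r)\ge F(x').
\]
So only $P$ is active, and $F_{j+1}\ge A\ge\rho^4$.

By Lemma~\ref{lem:cone}(b), every subgradient of $F_{j+1}$ has the form $A[(g,-\beta\mu,0)+\zeta]$, where $g\in\partial F(z)$ and $0\le\mu\le\norm g$. The vector $\zeta$ comes from the term with $\chi$, and $\norm\zeta\le3\le\beta\norm g$. This subgradient has norm at least $A(1-\beta)\norm g\ge\norm g$. Its distance to $\K_k\times\{0\}\times\{0\}$ is at most $A(3j+2)\beta\norm g$. Since $3(j+1)\beta\le1$, we have $(3j+2)\beta\le3(j+1)\beta(1-\beta)$, as required.

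\item \emph{Property (c), lower copy.} For the index $2^jn+k$, the hypothesis implies that $x'$ satisfies the hypothesis of~(c) for $F$ with index $k$. Hence $F_{j+1}\ge F(x')\ge\rho^4$. Every subgradient has the form $(\vartheta g_P,(1-\vartheta)g)$, with $g\in\partial F(x')$ and $0\le\vartheta\le1$. Its distance to $\R^m\times\R\times\K_k$ is at most $3j\beta$ times its norm.

It remains to bound this norm from below. If $\vartheta>0$, then $P\ge\rho^4$. Since $\widehat F$ is nonincreasing in $a$, the $t$-component of $g_P$ has absolute value at least
\[
 2A\beta\,\chi'\bigl(\norm{x-x^\ast}-a(t)\bigr)=\beta\min\{P,2A\}\ge\rho^3 .
\]
One of $\vartheta$ and $1-\vartheta$ is at least $1/2$, so the norm is at least $2^{-j-1}\rho^3$.\qedhere
\end{itemize}
\end{proof}

The hidden coordinates contribute about $(2^J/\alpha)^2$ to the squared radius, up to logarithms. This is why almost $\alpha\rho$ copies of the initial chain fit into a ball of radius $\rho$.

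\subsection{Random embedding}

Let $F=F_J$, $m=m_J$ and $x^\ast=x^\ast_J$. For a $d\times m$ matrix $V$ with orthonormal columns put
\[
 F_V(u)=\max\bigl\{F(V^\top u),\ e^{6(\norm u-6\rho)}\bigr\}.
\]
By Lemma~\ref{lem:chain}(b), $\log F$ is $3$-Lipschitz, so $F(V^\top u)\le e^{3(\norm u+\rho)}$. Thus only the first term is active for $\norm u<6\rho$, and only the second for $\norm u>13\rho$.

The function $F_V$ satisfies the assumptions of Lemma~\ref{lem:smooth} with $M=14\rho$ and minimizer $Vx^\ast$. Indeed, $\log F_V$ is $6$-Lipschitz. The inequality $F_V(u)\le1+M\norm g$ follows from convexity if $\norm u\le13\rho$, and from $\norm g=6F_V(u)$ otherwise. Let $f_V\in\F^d_{1,38}$ be the smoothed function.

For $1\le k\le T$, call a point $x$ \emph{$k$-good} if $\norm x>14\rho$ or $\dist(V^\top x,\K_{k-1})\le1$.

\begin{lemma}[Good points]\label{lem:good}
If $x$ is $k$-good, then $f_V(x)\ge\rho^8$ and
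\[
 \dist\bigl(\nabla f_V(x),\,V\K_k+\spn\{x\}\bigr)\le\alpha\norm{\nabla f_V(x)} .
\]
\end{lemma}

\begin{proof}
Take $u$ and $g$ from Lemma~\ref{lem:smooth}, so that $\norm{x-u}\le2\log\rho\le\rho$. We have $g=aVg_0+a'u$ with $a,a'\ge0$ and $g_0\in\partial F(V^\top u)$. Since $x-u$ is a nonnegative multiple of $g$, the gradient $\nabla f_V(x)$ is a positive multiple of
\[
 \bar g=aVg_0+a'x .
\]
If $\norm x>14\rho$, then $a=0$ and $F_V(u)\ge e^{42\rho}$, which proves both claims.

Otherwise $\dist(V^\top u,\K_{k-1})\le1+2\log\rho\le r/2$. Lemma~\ref{lem:chain}(c) gives $F_V(u)\ge\rho^4$ and $\dist(g_0,\K_k)\le\alpha\norm{g_0}/2$. It remains to show that $\norm{\bar g}\ge a\norm{g_0}/2$. This is clear if $a'=0$. If $a'>0$, then $\norm x\ge5\rho$. By convexity $\ip{g_0}{V^\top u-x^\ast}\ge0$, so
\[
 \ip{Vg_0}x\ge-2\rho\norm{g_0}\ge-\tfrac12\norm{g_0}\norm x .
\]
Expanding the square now gives $\norm{\bar g}^2\ge\frac34a^2\norm{g_0}^2$.
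\end{proof}

\paragraph{The oracle.} At a point $x$, take the least $k\le T$ for which the orthogonal projection of $\nabla f_V(x)$ onto $V\K_k+\spn\{x\}$ satisfies~\eqref{eq:oracle}. Let $\tg_V(x)$ be that projection. If there is no such $k$, let $\tg_V(x)=\nabla f_V(x)$. This defines a fixed map that satisfies~\eqref{eq:oracle} everywhere.

\begin{proposition}[Arbitrary methods]\label{prop:random}
Let $d$ be sufficiently large in terms of $\rho$ and $\alpha$. For every randomized method with fewer than $T$ queries there is a matrix $V$ such that, on the instance $(f_V,\tg_V)$, the output satisfies $f_V(\hat x)\ge\rho^8$ with probability greater than $1/2$.
\end{proposition}

\begin{proof}
Fix the seed and draw $V$ uniformly. We may assume that there are exactly $T-1$ queries $x_1,\dots,x_{T-1}$, and we write $x_T$ for the output. Consider a modified run in which the $k$-th answer is replaced by zero if $x_k$ is not $k$-good. If every $x_k$ in the modified run is $k$-good, it coincides with the true run, and Lemma~\ref{lem:good} applies to the output.
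\begin{itemize}
\item \emph{Available information.} The $k$-th answer is determined by $x_k$, $V^\top x_k$ and the restriction $V|_{\K_k}$. Indeed, any $V'$ with the same data equals $OV$ for an orthogonal map $O$ that fixes $x_k$ and $V\K_k$ pointwise. Then $f_{V'}(x_k)=f_V(x_k)$ and $\nabla f_{V'}(x_k)=O\nabla f_V(x_k)$. At a $k$-good point, by Lemma~\ref{lem:good}, the oracle projects onto a subspace fixed by $O$.

\item \emph{One new direction.} Let $S_k=V\K_k+\spn\{x_1,\dots,x_k\}$. Condition successively on $V^\top x_1,V|_{\K_1},\dots,V^\top x_k,V|_{\K_k}$. Each query is determined by the preceding data. So $x_{k+1}$ is now fixed, and $V$ is uniform among the matrices consistent with the data. Its conditional law is invariant under orthogonal maps fixing $S_k$ pointwise.

Let $z_k$ be the normalized component of $x_{k+1}$ orthogonal to $S_k$, or zero if that component vanishes. By the invariance,
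\[
 \mathbb E\norm{V^\top z_k}^2\le\frac m{d-m-T}.
\]

\item \emph{Correlation with the hidden subspace.} Let $\xi_k$ be the norm of the orthogonal projection onto $V\K_k^\perp$, restricted to $S_k$. Define $\xi_k'$ in the same way for $S_k'=S_k+\spn\{x_{k+1}\}$. Then $\xi_0=0$ and $\xi_k'\le\xi_k+\norm{V^\top z_k}$.

We also have $\xi_{k+1}\le2\xi_k'$. To see this, assume $\xi_k'\le1/2$, since otherwise the bound is trivial. Write $x\in S_{k+1}$ as $y+y'$, with $y\in S_k'$ orthogonal to $V\K_k$ and $y'\in V\K_{k+1}$. The projection of $y$ onto $V\K_{k+1}$ has norm at most $\xi_k'\norm y$, so $\norm x\ge\norm y/2$. The projections of $x$ and $y$ onto $V\K_{k+1}^\perp$ coincide and have norm at most $\xi_k'\norm y$.

\item \emph{Conclusion.} These inequalities give $\mathbb E\xi_k'\le2^{k+1}\sqrt{m/(d-m-T)}$. Since $\dist(V^\top x_{k+1},\K_k)\le\xi_k'\norm{x_{k+1}}$, the point $x_{k+1}$ is $(k+1)$-good whenever $\xi_k'\le1/(14\rho)$. By Markov's inequality, for large $d$ this holds for all $k<T$ with probability at least $3/4$, for every seed. Averaging over the seed gives the required $V$.\qedhere
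\end{itemize}
\end{proof}

\subsection{Main lower bound}

\begin{theorem}[Lower bound]\label{thm:lower}
If $0\le\alpha<1$ and $\varepsilon\le L_0R^2$, then
\[
 1+\N_\alpha\ge\frac1C\Bigl[1+\sqrt{\frac{L_0R^2}\varepsilon}+L_1R+\frac{\alpha^{2/3}(L_1R)^{4/3}}{\log^2(2+L_1R)}\Bigr].
\]
\end{theorem}

\begin{proof}
The first three terms are covered by~\eqref{eq:exact-lower}. Put $\rho=L_1R/38$. If~\eqref{eq:rho} fails, the last term is $O(1+L_1R)$ and is covered as well. Otherwise consider the functions
\[
 x\mapsto\frac{L_0R^2}{\rho^2}\,f_V\Bigl(\frac{\rho x}R\Bigr)
\]
with the correspondingly rescaled oracles. They belong to $\F^d_{L_0,L_1}$ and have a minimizer in $B(0,R)$. Rescaling preserves~\eqref{eq:oracle}. By Proposition~\ref{prop:random}, in high dimension every method with fewer than $T$ queries has, on one of these instances and with probability greater than $1/2$, an optimality gap of at least
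\[
 \frac{L_0R^2(\rho^8-1)}{\rho^2}>\varepsilon .
\]
Hence $\N_\alpha\ge T$, and~\eqref{eq:length} completes the proof.
\end{proof}

\begin{corollary}[Matching bounds]\label{cor:main}
Let $\varepsilon\le L_0R^2$ and $\alpha\le2^{-100}$.
\begin{enumerate}
\item[(a)] If $\alpha\le Q^{-a}$ for a fixed $a>0$, then $1+\N_\alpha=\widetilde\Theta(Q)$. The hidden constant and the hidden power of $\log Q$ depend only on $a$.
\item[(b)] If $\alpha\to0$ and $Q\to\infty$, then $\N_\alpha=Q^{1+o(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives $1+\N_\alpha\ge Q/(C\log^2Q)$. In Theorem~\ref{thm:upper} take
\[
 b=\bigl\lfloor\min\{\log_2(1/\alpha),\ 100+\log_2Q\}\bigr\rfloor ,
\]
where $\log_2(1/0)=\infty$. Then $b=O(\log Q)$. In~(a), the ratio $(\log Q)/b$ is bounded in terms of $a$. In~(b), $b\to\infty$, so $b^CQ^{C(\log b)/b}=Q^{o(1)}$.
\end{proof}

\section{Conclusion and open questions}\label{sec:conclusion}

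For polynomially small relative errors, leaving the region of large gradients costs $L_1R+\alpha^{2/3}(L_1R)^{4/3}$ oracle calls, up to logarithmic factors. To keep the cost of the exact oracle, the gradients must therefore have relative accuracy of about $(L_1R)^{-1/2}$. No fixed relative accuracy is enough in high dimension, even with randomization and exact function values. Several questions are not settled here.

\begin{itemize}
\item \emph{Fixed error.} For a small fixed $\alpha$, the exponent of $L_1R$ lies between $4/3$ and $4/3+O(\log\log(1/\alpha)/\log(1/\alpha))$. We do not know its exact value. Our upper bound does not cover moderate or large $\alpha$.
\item \emph{Logarithms and constants.} The recursion has a large overhead and is not meant as a practical method. It is open whether $\Theta(Q)$ holds without logarithms for polynomially small $\alpha$.
\item \emph{Dimension.} The proof of Proposition~\ref{prop:random} uses a very high dimension. We have not determined the smallest dimension in which the new term appears.
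\item \emph{Structured errors.} Our oracle deletes small components of the gradient in a hidden basis. Coordinatewise rounding and specific compression operators are more restricted, and the lower bound need not apply to them.
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem[Axelsson and Vassilevski(1989)]{axelsson}
O.~Axelsson and P.~S. Vassilevski. Algebraic multilevel preconditioning methods, I. \emph{Numerische Mathematik}, 56, 1989.

\bibitem[Carmon et~al.(2020a)]{carmon}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020a.

\bibitem[Carmon et~al.(2020b)]{ball}
Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, and K.~Tian. Acceleration with a ball optimization oracle. \emph{NeurIPS}, 2020b. arXiv:2003.08078.

\bibitem[Gorbunov et~al.(2025)]{gorbunov}
E.~Gorbunov, N.~Tupitsa, S.~Choudhury, A.~Aliev, P.~Richt\'arik, S.~Horv\'ath, and M.~Tak\'a\v c. Methods for convex $(L_0,L_1)$-smooth optimization: clipping, acceleration, and adaptivity. \emph{ICLR}, 2025.

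\bibitem[G\"uler(1992)]{guler}
O.~G\"uler. New proximal point algorithms for convex minimization. \emph{SIAM Journal on Optimization}, 2(4), 1992.

\bibitem[Guzm\'an and Nemirovski(2015)]{guzman}
C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 31(1), 2015.

\bibitem[Kornilov et~al.(2023)]{kornilov}
N.~Kornilov, E.~Gorbunov, M.~Alkousa, F.~Stonyakin, P.~Dvurechensky, and A.~Gasnikov. Intermediate gradient methods with relative inexactness. arXiv:2310.00506, 2023.

\bibitem[Lan and Zhou(2018)]{lanzhou}
G.~Lan and Y.~Zhou. An optimal randomized incremental gradient method. \emph{Mathematical Programming}, 171, 2018.

\bibitem[Lin et~al.(2018)]{catalyst}
H.~Lin, J.~Mairal, and Z.~Harchaoui. Catalyst acceleration for first-order convex optimization: from theory to practice. \emph{Journal of Machine Learning Research}, 18(212), 2018.

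\bibitem[Monteiro and Svaiter(2013)]{ms}
R.~D.~C. Monteiro and B.~F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM Journal on Optimization}, 23(2), 2013.

\bibitem[Nemirovsky and Yudin(1983)]{ny}
A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Polyak(1987)]{polyak}
B.~T. Polyak. \emph{Introduction to Optimization}. Optimization Software, 1987.

\bibitem[Rudomanov et~al.(2026a)]{partI}
M.~Rudomanov, I.~Fomin, A.~V. Gasnikov, and F.~S. Stonyakin. Descending Everest, Part I: Oracle complexity of convex optimization under $(L_0,L_1)$-smoothness. arXiv:2610.21461, 2026a. Statement numbers refer to the revised version, which covers randomized methods.

\bibitem[Rudomanov et~al.(2026b)]{partIV}
M.~Rudomanov, I.~Fomin, A.~V. Gasnikov, and F.~S. Stonyakin. Descending Everest, Part IV: Oracle complexity of convex stochastic optimization under $(L_0,L_1)$-smoothness. arXiv:2612.10111, 2026b.

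\bibitem[Solodov and Svaiter(1999)]{solodov}
M.~V. Solodov and B.~F. Svaiter. A hybrid approximate extragradient--proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Analysis}, 7, 1999.

\bibitem[Tyurin(2026)]{tyurin}
A.~Tyurin. Near-optimal convergence of accelerated gradient methods under generalized and $(L_0,L_1)$-smoothness. \emph{ICML}, 2026. arXiv:2508.06884.

\bibitem[Vankov et~al.(2025)]{vankov}
D.~Vankov, A.~Rodomanov, A.~Nedi\'c, L.~Sankar, and S.~U. Stich. Optimizing $(L_0,L_1)$-smooth functions by gradient methods. \emph{ICLR}, 2025.

\bibitem[Vasin and Gasnikov(2026)]{vasin26}
A.~Vasin and A.~Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

\bibitem[Vasin et~al.(2023)]{vasin23}
A.~Vasin, A.~Gasnikov, P.~Dvurechensky, and V.~Spokoiny. Accelerated gradient methods with absolute and relative noise in the gradient. \emph{Optimization Methods and Software}, 38(6), 2023. arXiv:2102.02921.

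\bibitem[Vasin et~al.(2025)]{vasin25}
A.~Vasin, V.~Krivchenko, D.~Kovalev, F.~Stonyakin, N.~Tupitsa, P.~Dvurechensky, M.~Alkousa, N.~Kornilov, and A.~Gasnikov. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628, 2025.

\bibitem[Woodworth and Srebro(2016)]{woodworth}
B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.

\bibitem[Zhang et~al.(2020)]{zhang}
J.~Zhang, T.~He, S.~Sra, and A.~Jadbabaie. Why gradient clipping accelerates training: a theoretical justification for adaptivity. \emph{ICLR}, 2020.

\end{thebibliography}

\end{document}
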